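\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\cd}{\stackrel{d}{\rightarrow}}
\newcommand{\cp}{\stackrel{p}{\rightarrow}}

\begin{document}

\title{A Short Proof of Asymptotic Normality in Mean Vector Testing for High-Dimensional Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Ayyala et al.\ (2017) introduced a test for the mean of a high-dimensional $M$-dependent Gaussian process, and Cho et al.\ (2019) repaired the proof of its asymptotic normality by using blocks and a martingale central limit theorem. We give a short, self-contained proof that needs neither. It consists of Lyapunov's theorem for independent summands and two elementary matrix bounds. The same argument covers the two-sample test and the power function, and it weakens the conditions $p=O(n)$ and $M=O(n^{1/8})$ to $(M+1)\sqrt p=O(n)$.
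\end{abstract}

\section{Introduction}

When there are more variables than observations, Hotelling's $T^2$ is not defined, and tests for a mean vector are often built on the Euclidean norm of the sample average. \citet{bai1996} and \citet{chen2010} developed such tests for independent observations. Here $X_1,\ldots,X_n\in\mathbb{R}^p$ are dependent, with common mean $\mu$, and the hypotheses are
\begin{equation}\label{eq:hyp}
\mathcal{H}_0:\mu=0\qquad\text{versus}\qquad\mathcal{H}_A:\mu\neq0.
\end{equation}
In the two-sample problem, the null hypothesis is that two independent series have the same mean.

For an $M$-dependent stationary Gaussian process, \citet{ayyala2017} based a test of \eqref{eq:hyp} on
\begin{equation}\label{eq:Mn}
\Mn=\bar X_n^\top\bar X_n-\frac1n\widehat{\tr(\Omega_n)},
\end{equation}
where $\Omega_n=n\Cov(\bar X_n)$ and the trace estimator is exactly unbiased. Their proof of asymptotic normality cut the array $(X_s^\top X_t)$ into blocks and treated the blocks as independent. \citet{cho2019} pointed out that the blocks are only uncorrelated and supplied a corrected proof. That proof verifies the conditions of a martingale central limit theorem in three lemmas, compares the block variance with $\var(\Mn)$, and bounds the diagonal blocks. It also relies on \citet{ayyala2017} for the terms between the blocks, for the error of the trace estimator, and for an expansion of $\var(\Mn)$.

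Later work treats other statistics and other models. \citet{li2019} use the same kind of bias correction for change points, under a different trace condition. \citet{wang2020} and \citet{zhang2025} study $U$-statistics that omit pairs of observations close in time. \citet{hu2025} allow non-Gaussian linear processes whose autocovariances are multiples of one matrix of bounded norm. For the statistic \eqref{eq:Mn} under the assumptions of \citet{cho2019}, we know of no proof simpler than theirs.

In this note we prove their theorem without dividing the sample. Since $\sqrt n\bar X_n$ is exactly $N(0,\Omega_n)$ under $\mathcal{H}_0$, its squared norm is already a sum of independent variables, one for each eigenvector of $\Omega_n$. The trace estimator is a linear combination of quadratic forms whose matrices are products of shifts and projections, divided by $n$. Shifts and projections have norm at most one, and this fact controls both the variance of each form and the size of the coefficients. The expansion of $\var(\Mn)$ then follows from the triangle inequality. No result of the papers above is used.

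The ingredients are familiar. The separation of the sample average from the trace estimator is that of \citet{ayyala2017}. The chi-square representation of a Gaussian quadratic form is classical \citep{box1954}. It underlies the test of \citet{zhang2020} for independent data, and \citet{wu2026} applies it to Gaussian moving sums. \citet[Section 5.2]{belomestny2019} write a lag-window estimator as a quadratic form and bound its operator norm. Inversion of the bias matrix of sample autocovariances also appears in \citet{vogelsang2016}, and \citet[Lemma 3.1]{fioravanti2026} bound such an inverse for lattice processes. Our contribution is to show that these tools alone give the whole theorem.

Section~\ref{sec:one} contains the proof. Section~\ref{sec:two} carries it over to two samples, and Section~\ref{sec:power} derives the power function. Section~\ref{sec:remarks} comments on the assumptions.

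\section{Proof of theorem 2.1 of Cho et al.\ (2019)}\label{sec:one}

We first recall the model and the estimator, keeping the notation of \citet{cho2019} where possible.

\subsection{Assumptions and notations}

The dimension $p$, the order $M$ and the law of the process may depend on $n$. The assumptions of \citet{cho2019} are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item The process $(X_t)$ is stationary and Gaussian with mean $\mu$, and $\Gamma(h)=\Cov(X_t,X_{t+h})$ vanishes for $|h|>M$.
\item $p\to\infty$ and $p=O(n)$.
\item $M=O(n^{1/8})$.
\item The matrix $\Omega_n=n\Cov(\bar X_n)=\sum_{|h|\le M}(1-|h|/n)\Gamma(h)$ tends to the spectral matrix at frequency zero.
\item $\tr\{\Gamma(a)\Gamma(b)\Gamma(c)\Gamma(d)\}=o\{(M+1)^{-4}\tr^2(\Omega_n^2)\}$, uniformly in $-M\le a,b,c,d\le M$.
\end{enumerate}
It is understood in (A5) that $\Omega_n\ne0$. Put
\[
m=2M+1,\qquad \sigma_n^2=2\tr(\Omega_n^2),\qquad
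\tau_n=\max_{a,b,c,d}\bigl|\tr\{\Gamma(a)\Gamma(b)\Gamma(c)\Gamma(d)\}\bigr|,
\]
so that (A5) reads
\begin{equation}\label{eq:A5}
m^4\tau_n=o(\sigma_n^4).
\end{equation}

Define vectors $\gamma$ and $\widehat\gamma_n$, indexed by $h=0,\ldots,M$, by
\[
\gamma(h)=\tr\Gamma(h),\qquad
\widehat\gamma_n(h)=\frac1n\sum_{t=1}^{n-h}(X_t-\bar X_n)^\top(X_{t+h}-\bar X_n).
\]
Since $\Gamma(-h)=\Gamma(h)^\top$, we have $\tr(\Omega_n)=b_n^\top\gamma$, where $b_n(0)=1$ and $b_n(h)=2(1-h/n)$ for $h\ge1$. Let $\Theta_n$ be the matrix such that $\E(\widehat\gamma_n)=\Theta_n\gamma$ for every process satisfying (A1).\footnote{The matrix is computed in \eqref{eq:Theta}. It is unique, because white noise $e_t$ and the moving averages $e_t+e_{t-k}$, $1\le k\le M$, give $M+1$ linearly independent vectors $\gamma$.} The unbiased estimator in \eqref{eq:Mn} is
\begin{equation}\label{eq:est}
\widehat{\tr(\Omega_n)}=b_n^\top\Theta_n^{-1}\widehat\gamma_n=\beta_n^\top\widehat\gamma_n,
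\qquad\text{where }\ \Theta_n^\top\beta_n=b_n.
\end{equation}
We show below that $\Theta_n$ is invertible for large $n$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|x\|_1=\sum_h|x(h)|$. We use one standard fact. If $\xi\sim N(0,\Sigma)$ and $A$ is symmetric, then diagonalizing $\Sigma^{1/2}A\Sigma^{1/2}$, with eigenvalues $\lambda_j$, gives
\begin{equation}\label{eq:chi}
\xi^\top A\xi-\tr(A\Sigma)\stackrel{d}{=}\sum_j\lambda_j(Z_j^2-1),
\end{equation}
where the $Z_j$ are independent $N(0,1)$ variables. In particular,
\begin{equation}\label{eq:varQ}
\var(\xi^\top A\xi)=2\tr\{(A\Sigma)^2\}\le2\|A\Sigma\|_F^2\le2\|A\|^2\|\Sigma\|_F^2.
\end{equation}
The final bound on the variance holds for nonsymmetric $A$ too, since passing to $(A+A^\top)/2$ preserves the form and does not increase the norm.

\subsection{Theorem 2.1 of Cho et al.\ (2019)}

We state the theorem together with the variance formula.

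\begin{theorem}\label{thm:main}
Under {\rm(A1)--(A5)} and $\mathcal{H}_0$, as $n\to\infty$,
\[
\var(\Mn)=\frac{2}{n^2}\tr(\Omega_n^2)\{1+o(1)\}
\qquad\text{and}\qquad
T_n=\frac{\Mn}{\sqrt{\var(\Mn)}}\cd N(0,1).
\]
\end{theorem}

Write $n\Mn/\sigma_n=\Delta_1-\Delta_2$, where
\[
\Delta_1=\frac{n\bar X_n^\top\bar X_n-\tr(\Omega_n)}{\sigma_n},\qquad
\Delta_2=\frac{\widehat{\tr(\Omega_n)}-\tr(\Omega_n)}{\sigma_n}.
\]
It is enough to show that
\begin{equation}\label{eq:goal}
\var(\Delta_1)=1,\qquad \Delta_1\cd N(0,1),\qquad \E(\Delta_2^2)\to0.
\end{equation}
Indeed, the triangle inequality for standard deviations then gives
\[
\left|\frac{n\sqrt{\var(\Mn)}}{\sigma_n}-1\right|\le\sqrt{\var(\Delta_2)}\to0.
\]
This is the first assertion, and the second follows by Slutsky's theorem.

\subsection{Simplified proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply \eqref{eq:chi} to $\xi=\sqrt n\bar X_n\sim N(0,\Omega_n)$ and $A=I_p$. With $\lambda_1,\ldots,\lambda_p$ the eigenvalues of $\Omega_n$,
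\[
\Delta_1\stackrel{d}{=}\sum_{j=1}^p\frac{\lambda_j}{\sigma_n}(Z_j^2-1).
\]
The summands are independent and centered, and their variances add up to one. The matrix $\Omega_n$ is a sum of $m$ autocovariances with weights in $[0,1]$, so expanding its fourth power and using \eqref{eq:A5} gives
\begin{equation}\label{eq:lyap}
\sum_{j=1}^p\lambda_j^4=\tr(\Omega_n^4)\le m^4\tau_n=o(\sigma_n^4).
\end{equation}
This is Lyapunov's condition with fourth moments. Hence $\Delta_1\cd N(0,1)$.

We turn to $\Delta_2$. Let $u=n^{-1/2}(1,\ldots,1)^\top$, let $P=I_n-uu^\top$ be the centering projection, and let $L_j$ be the $n\times n$ shift matrix with entries $(L_j)_{st}=\mathbf{1}\{t-s=j\}$. Then $\|P\|\le1$, $\|L_j\|\le1$, and
\begin{equation}\label{eq:form}
\widehat\gamma_n(h)=\frac1n\sum_{s,t=1}^n(PL_hP)_{st}\,X_s^\top X_t.
\end{equation}
Two bounds follow from this representation.

\begin{lemma}[variance at one lag]\label{lem:lag}
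For $0\le h\le M$, we have $\var\{\widehat\gamma_n(h)\}\le2m\sqrt{p\tau_n}/n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
Stack $X_1,\ldots,X_n$ into one vector $\xi\sim N(0,\Sigma)$. By \eqref{eq:form}, $\widehat\gamma_n(h)=\xi^\top A\xi$ with $A=n^{-1}(PL_hP)\otimes I_p$, and $\|A\|\le1/n$. The matrix $\Sigma$ has at most $nm$ nonzero $p\times p$ blocks, each equal to some $\Gamma(j)$. The Cauchy--Schwarz inequality for the eigenvalues of $\Gamma(j)\Gamma(j)^\top=\Gamma(j)\Gamma(-j)$ gives
\begin{equation}\label{eq:frob}
\|\Gamma(j)\|_F^2=\tr\{\Gamma(j)\Gamma(-j)\}
\le\sqrt{p\,\tr[\{\Gamma(j)\Gamma(-j)\}^2]}\le\sqrt{p\tau_n}.
\end{equation}
Thus $\|\Sigma\|_F^2\le nm\sqrt{p\tau_n}$, and \eqref{eq:varQ} yields the claim.
\end{proof}

\begin{lemma}[size of the coefficients]\label{lem:coef}
If $n\ge8m$, then $\Theta_n$ is invertible and $\|\beta_n\|_1\le2m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
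The matrix with entries $\E(X_s^\top X_t)$ is $\sum_{|j|\le M}\gamma(|j|)L_j$. Taking expectations in \eqref{eq:form}, we find
\begin{equation}\label{eq:Theta}
\Theta_n(h,k)=\frac1n\sum_{j:\,|j|=k}\tr(PL_hPL_j^\top).
\end{equation}
For any $B$ we have $|\tr(B)-\tr(PB)|=|u^\top Bu|\le\|B\|$. By cyclicity of the trace, deleting the two factors $P$ one at a time therefore changes each trace in \eqref{eq:Theta} by at most $2$. What remains is $\tr(L_hL_j^\top)=(n-h)\mathbf{1}\{j=h\}$, so
\begin{equation}\label{eq:entries}
\bigl|\Theta_n(h,k)-(1-h/n)\mathbf{1}\{h=k\}\bigr|\le4/n.
\end{equation}
Hence the absolute values in any row of $I-\Theta_n$ add up to at most $(5M+4)/n\le4m/n\le1/2$. It follows that for every vector $x$,
\[
\|\Theta_n^\top x\|_1\ge\|x\|_1-\|(I-\Theta_n)^\top x\|_1\ge\tfrac12\|x\|_1.
\]
So $\Theta_n$ is invertible, and $\|\beta_n\|_1\le2\|b_n\|_1\le2m$.
\end{proof}

By (A3), $n\ge8m$ for large $n$. Since $\E(\Delta_2)=0$, the triangle inequality for standard deviations and the two lemmas give
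\begin{equation}\label{eq:delta2}
\E(\Delta_2^2)\le\frac{\|\beta_n\|_1^2}{\sigma_n^2}\max_h\var\{\widehat\gamma_n(h)\}
\le8\cdot\frac{m\sqrt p}{n}\cdot\frac{m^2\sqrt{\tau_n}}{\sigma_n^2}.
\end{equation}
On the right, the first fraction is bounded by (A2) and (A3), and the second tends to zero by \eqref{eq:A5}. This proves \eqref{eq:goal}, and with it the theorem.
\end{proof}

\section{Two Sample Test}\label{sec:two}

Consider two independent samples of sizes $n_1$ and $n_2$, each satisfying (A1). We mark the quantities of sample $g$ by a superscript $(g)$ and put $n=\min(n_1,n_2)$. The statistic is
\[
\Mn=D^\top D-\sum_{g=1}^2\frac1{n_g}\widehat{\tr(\Omega_{n_g}^{(g)})},
\qquad D=\bar X^{(1)}-\bar X^{(2)}.
\]
In the definition of $\tau_n$, each of the four autocovariances may now come from either sample. Following Section 3 of \citet{cho2019}, we assume that, for some constant $C$,
\begin{equation}\label{eq:two}
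\max(n_1,n_2)\le Cn,\qquad
m^4\tau_n=o\Bigl(\tr^2\bigl\{(\Omega_{n_1}^{(1)}+\Omega_{n_2}^{(2)})^2\bigr\}\Bigr).
\end{equation}

\begin{proposition}\label{prop:two}
If {\rm(A2)}, {\rm(A3)} and \eqref{eq:two} hold and $\mu^{(1)}=\mu^{(2)}$, then $\Mn/\sqrt{\var(\Mn)}\cd N(0,1)$.
\end{proposition}

\begin{proof}
Let $\Omega_n=n\Cov(D)=\sum_g(n/n_g)\Omega_{n_g}^{(g)}$ and $\sigma_n^2=2\tr(\Omega_n^2)$. Then $n\Mn/\sigma_n=\Delta_1-\Delta_2$, where
\[
\Delta_1=\frac{nD^\top D-\tr(\Omega_n)}{\sigma_n},\qquad
\Delta_2=\sum_{g=1}^2\frac{n}{n_g}\,
\frac{\widehat{\tr(\Omega_{n_g}^{(g)})}-\tr(\Omega_{n_g}^{(g)})}{\sigma_n}.
\]
A product of two positive semidefinite matrices has nonnegative trace, so
\[
\tr(\Omega_n^2)\ge C^{-2}\tr\bigl\{(\Omega_{n_1}^{(1)}+\Omega_{n_2}^{(2)})^2\bigr\}.
\]
Thus \eqref{eq:two} implies \eqref{eq:A5}. We have $\sqrt nD\sim N(0,\Omega_n)$, and $\Omega_n$ is a sum of $2m$ autocovariances with weights in $[0,1]$. Hence \eqref{eq:lyap} holds with $2m$ in place of $m$, which gives the first two parts of \eqref{eq:goal}. The third follows by applying \eqref{eq:delta2} to each sample, since the trace estimators do not change when a constant vector is subtracted from the data. We conclude as in Theorem~\ref{thm:main}.
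\end{proof}

\section{Asymptotic power}\label{sec:power}

We return to one sample and let $\mu$ depend on $n$ arbitrarily. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile. The test rejects when $\Mn>z_\alpha\sqrt{v_n}$, where $v_n\ge0$ satisfies $n^2v_n/\sigma_n^2\cp1$ along the alternatives considered. By Theorem~\ref{thm:main}, $v_n$ may be the null variance of $\Mn$ or any ratio-consistent estimator of it.

\begin{proposition}\label{prop:power}
Under {\rm(A1)--(A5)},
\[
\Pr\bigl(\Mn>z_\alpha\sqrt{v_n}\bigr)
-\Phi\left(-z_\alpha+\frac{n\mu^\top\mu}{\sqrt{2\tr(\Omega_n^2)}}\right)\to0.
\]
\end{proposition}

\begin{proof}
Put $Y_t=X_t-\mu$ and $\delta_n=n\mu^\top\mu/\sigma_n$, and let $\Mn(\mathbf{Y})$ be the statistic computed from the $Y_t$. The two series have the same trace estimator, so
\[
\frac{n\Mn}{\sigma_n}=\frac{n\Mn(\mathbf{Y})}{\sigma_n}+\delta_n+R_n,
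\qquad R_n=\frac{2n\mu^\top\bar Y_n}{\sigma_n}.
\]
The first term on the right is asymptotically $N(0,1)$ by Theorem~\ref{thm:main}. Moreover,
\[
\E(R_n^2)=\frac{4n\mu^\top\Omega_n\mu}{\sigma_n^2}\le4\delta_n\frac{\|\Omega_n\|}{\sigma_n},
\]
and $\|\Omega_n\|/\sigma_n\to0$ by \eqref{eq:lyap}. It suffices to consider subsequences along which $\delta_n\to\delta\in[0,\infty]$. If $\delta<\infty$, then $R_n\cp0$, and both terms in the statement tend to $\Phi(-z_\alpha+\delta)$. If $\delta=\infty$, then $R_n/\delta_n\cp0$, and both tend to one.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

We close with three remarks. First, the convergence in (A4) was never used, and (A2) and (A3) served only to ensure that $m\sqrt p=O(n)$ and that $n\ge8m$ eventually. Since $\tr^2(\Omega_n^2)\le p\tr(\Omega_n^4)$, relation \eqref{eq:lyap} forces $p\to\infty$, so the first requirement implies the second. Theorem~\ref{thm:main} and Propositions~\ref{prop:two} and~\ref{prop:power} therefore remain true when (A2)--(A4) are replaced by the single condition
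\[
(M+1)\sqrt p=O(n).
\]
This allows $M=O(n^{1/2})$ when $p=O(n)$, and $p=O(n^2)$ when $M$ is bounded.

Second, Theorem~\ref{thm:main}, like Theorem 2.1 of \citet{cho2019}, is normalized by the true variance. Ratio consistency of a particular variance estimator is a separate matter, treated in Theorem 3.2 of \citet{ayyala2017}, and we do not revisit it. Proposition~\ref{prop:power} shows that a local alternative condition is needed, if at all, only for that consistency.

Finally, \citet{cho2019} print the coefficient vector as $\widetilde\beta_n=\Theta_n^{-1}b_n$. The unbiasedness that they state requires the transpose in \eqref{eq:est}, which agrees with the formula in the arXiv version of \citet{ayyala2017}. Under (A1)--(A5), Theorem~\ref{thm:main} holds for the printed vector as well. Indeed, \eqref{eq:entries} controls columns as it does rows, so $\|\widetilde\beta_n\|_1\le2m$ and the right side of \eqref{eq:delta2} still bounds $\var(\Delta_2)$. By \eqref{eq:frob}, $|\gamma(h)|\le\sqrt p\,\|\Gamma(h)\|_F\le p^{3/4}\tau_n^{1/4}$. The entries of $\Theta_n-\Theta_n^\top$ are at most $8/n$ in absolute value, so
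\[
|\E(\Delta_2)|=\frac{|\widetilde\beta_n^\top(\Theta_n-\Theta_n^\top)\gamma|}{\sigma_n}
\le16\cdot\frac{mp^{3/4}}{n}\cdot\frac{m\tau_n^{1/4}}{\sigma_n}\to0.
\]
Hence \eqref{eq:goal} holds in this case too.

\end{document}
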